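# Exact Asymptotic Minimax Error of Nonlinearity Estimation in Stable and Marginally Stable Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

Abstract—**The nonlinear characteristic of a Hammerstein system is recovered up to scale and offset. It belongs to a Sobolev class of known order $p$ and known radius. The input is i.i.d., and its density is bounded and bounded away from zero but otherwise arbitrary. The linear subsystem is finite-dimensional and has no exponentially growing modes, but it may have uncancelled poles on the unit circle. For each such system with white Gaussian output noise, we find the limit of the normalized minimax mean integrated square error. One algorithm attains the limit without knowing the dynamics, their order, the density, or the noise variance. For a stable subsystem, the limit is Pinsker's constant with the noise variance divided by the energy of the impulse response. If the highest order of a pole on the unit circle is $r\ge1$, the error is asymptotic to $C^*n^{-2pr/(p+r)}$, where $C^*$ is the value of an explicit variational problem.**

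## I. Introduction

A Hammerstein system is a memoryless nonlinearity followed by linear dynamics. Its nonparametric identification is usually based on the regression of the output on the current input, see Greblicki and Pawlak [8]. Greblicki [7] estimated this regression from ordered observations. For stable dynamics and a characteristic with $p$ derivatives, he obtained the error $O(n^{-2p/(2p+1)})$ in the interior of the input range, however rough the input density is. For later algorithms, see Greblicki and Pawlak [9] and Mu *et al.* [13].

The theorem of [7] gives the order of the error, but not the least possible error. The regression approach also counts the response to past inputs as noise, although this response carries information about the characteristic. Linton and Mammen [11] exploited the lag structure in a related model and proved pointwise asymptotic normality. Exact minimax constants are classical for memoryless problems, see Pinsker [16], Golubev and Nussbaum [6], and Efromovich [5]. We know of no published counterpart for Hammerstein systems.

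In this paper we find the exact constant for Gaussian noise and give an algorithm that attains it. The error is integrated over the whole input range, and the dynamics may be marginally stable. As in [7], the density needs no smoothness and the order of the dynamics is unknown. Unlike [7], we require a bounded density, sub-Gaussian noise and a known Sobolev radius, and we measure the error after the scale and offset have been fitted.

With poles on the unit circle, Pinsker's formula does not apply directly. The number of informative frequencies is then comparable with the number of unknown coefficients, so the information matrix stays random in the limit. As a result, the error made in all coefficients acts as additional noise on each of them.

Several ideas are borrowed. The equation describing this additional noise goes back to Marchenko and Pastur [12] and was interpreted in this way by Tse and Hanly [19]. Random matrices were used to find a minimax constant for ridge regression by Dicker [4]. Least favorable Gaussian priors for random linear observations were studied by Pathak *et al.* [15]. The gain from integrating random measurements is known in sigma-delta quantization, see Güntürk *et al.* [10]. Our main external tools are the universality theorems of Brailovskaya and van Handel [2].

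## II. Identification Problem

We observe $(U_1,Y_1),\dots,(U_n,Y_n)$, where

$$X_{t+1}=AX_t+b\,m(U_t),\qquad Y_t=c^\top X_t+d\,m(U_t)+Z_t. \tag{2.1}$$

The following assumptions hold throughout. The inputs are i.i.d. on $[-1,1]$ with a Borel density $f$ such that

$$\delta\le f\le 1/\delta \tag{2.2}$$

for some $\delta>0$. The noise is i.i.d., sub-Gaussian and independent of the input, with zero mean and variance $\sigma^2>0$. Write

$$G(z)=d+zc^\top(I-zA)^{-1}b=b_0(z)/a_0(z),\qquad a_0(z)=\det(I-zA).$$

We assume that $G\not\equiv0$, that the eigenvalues of $A$ lie in the closed unit disc, and that $a_0$ and $b_0$ have no common zero on the unit circle. The last condition holds if $A$ is stable or the realization is minimal. The state $X_1$ is a fixed vector or, for stable $A$, the stationary state.

We write $\|\cdot\|$ for the norm in $L^2[-1,1]$ and for Euclidean and operator norms. Let $p\ge1$ be an integer. On an interval $\Delta$, the form $\int (h^{(p)})^2$ has an orthonormal eigenbasis whose $j$th eigenvalue is asymptotic to $(\pi j/|\Delta|)^{2p}$. This is true both with free ends and with $h,\dots,h^{(p-1)}$ vanishing at the ends, see Naimark [14].

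Let $\varphi_0=\text{const},\varphi_1,\dots$ be the basis for free ends on $[-1,1]$, with eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$. Thus $\lambda_1=\pi^2/4$ for $p=1$, and $\lambda_1=0$ otherwise. We often use the Sobolev inequality

$$\sup|h|^2\le C\left(k\|h\|^2+k^{1-2p}\|h^{(p)}\|^2\right),\qquad k\ge1. \tag{2.3}$$

Let $\bar m$ be the average of $m$ over $[-1,1]$. For $L>0$, the characteristic belongs to

$$\mathcal M=\left\{m:\ \|m\|\le2,\ \ \|m-\bar m\|\ge1,\ \ \|m^{(p)}\|^2\le(\lambda_1+L^2)\|m-\bar m\|^2\right\}.$$

Here $\lambda_1$ is the least possible value of $\|m^{(p)}\|^2/\|m-\bar m\|^2$, and $L^2$ is the permitted excess. Only $p$ and $L$ are known.

As in [7], the characteristic is recovered up to two constants. We therefore put

$$\operatorname{MISE}(\hat m,m)=E\min_{\alpha,\beta}\frac{\|\alpha\hat m+\beta-m\|^2}{\|m-\bar m\|^2}.$$

The quantity under the expectation never exceeds one.

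Let $r$ be the highest order of a pole of $G$ on the unit circle, with $r=0$ if there is none. For $r=0$, define

$$\gamma=0,\qquad \Theta=\frac1{2\pi\sigma^2}\int_{-\pi}^{\pi}|G(e^{i\omega})|^2d\omega .$$

For $r\ge1$, let $g_\zeta=\lim_{z\to\zeta}|z-\zeta|^r|G(z)|$ and define

$$\gamma=1-\frac1{2r},\qquad \Theta=\frac1{2r\sin(\pi/(2r))}\sum_\zeta\left(\frac{g_\zeta}{\sigma}\right)^{1/r},$$

where $\zeta$ runs over the poles of order $r$ on the circle. Put

$$\kappa=\frac{2p}{2p+1-2p\gamma},\qquad P=(2p+1)\left[\frac{p}{\pi(p+1)}\right]^{2p}.$$

Thus $\kappa=2p/(2p+1)$ for $r=0$, and $\kappa=2pr/(p+r)$ otherwise. Our goal is to show that the minimax error is asymptotic to $C^*n^{-\kappa}$, where

$$C^*=\sup\left\{\int e:\ e\ge0,\ \ \Theta^{2p}\int e^{2p+1}f^{2p}\le PL^2\left(\int ef\right)^{2p\gamma}\right\}. \tag{2.4}$$

The supremum is over $e\in L^{2p+1}[-1,1]$. It is positive and finite because $2p\gamma<2p+1$.

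We use the scales

$$K=n^{\kappa/(2p)},\qquad \tau^2=K^{-2p}=n^{-\kappa},\qquad \iota_0=K/\tau^2 .$$

We also put $w=1$ for $r=0$ and $w=K/n=\tau^{1/r}$ for $r\ge1$. In both cases $\iota_0=nw^{1-2r}$. Finally,

$$\Lambda_j=\exp\{(\ln n)^{j/6}\},\qquad j=1,\dots,5 .$$

Each $\Lambda_j$ is $n^{o(1)}$ and grows faster than every power of $\ln n$ and of its predecessors.

The letters $C$ and $\varepsilon$ denote positive constants, not always the same, which do not depend on $n$ or $m$. We write $x\lessapprox y$ for $x\le(\ln n)^Cy$, and $x\prec y$ for $x\le n^{o(1)}y$. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decays faster than every power of $n$, uniformly over $\mathcal M$. All inequalities are meant for large $n$. For the standard concentration inequalities used below, see Vershynin [20].

## III. Identification Algorithm

We split the record into two short segments of length $\lfloor n/\ln n\rfloor$ and a third one containing the rest. In a segment of length $\nu$, we number time from 1 and put

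$$\omega_k=2\pi k/\nu,\qquad z_k=e^{-i\omega_k},\qquad \tilde x_k=\nu^{-1/2}\sum_{t=1}^\nu x_tz_k^t .$$

For a function $h$, the symbol $\tilde h$ means the transform of the sequence $h(U_t)$. From (2.1),

$$(I-z_kA)\tilde X_k=z_kb\,\tilde m_k+\nu^{-1/2}z_k(X_1-X_{\nu+1}).$$

Hence, at every $z_k$,

$$a_0\tilde Y=b_0\tilde m+a_0\tilde Z+s_0, \tag{3.1}$$

where $s_0$ is a random polynomial of degree at most $\dim A$ with coefficients bounded by $n^C$. This identity and the local fit in Step 3 are standard in frequency domain identification, see Pintelon and Schoukens [17]. Step 2 uses overparametrization, see Bai [1].

A *band* is a set $B$ of $N$ consecutive integers in $(0,\nu/2)$. Transforms of constants vanish on it. Put $\langle x,y\rangle_B=N^{-1}\sum_{k\in B}x_k\bar y_k$, and let $|\cdot|_B$ be the corresponding norm. Let $\mathcal P_j$ be the space of complex polynomials in $z$ of degree at most $j$, and let $q=\lceil\ln\ln\ln n\rceil$.

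*Step 1 (first segment).* For each band compute

$$\hat\Gamma_B=\min\{|a\tilde Y+s|_B:\ a,s\in\mathcal P_q,\ |a|_B=1\}.$$

Let $\hat r$ be the nonnegative integer nearest to $2\ln(\max_B\hat\Gamma_B)/\ln\nu$, where the maximum is over bands with $N=\lceil\sqrt\nu\rceil$. From now on, the algorithm computes $K$, $w$ and $\iota_0$ with $\hat r$ in place of $r$.

*Step 2 (first segment).* If $\hat r=0$, take the longest band. Otherwise take a band with $N=\lceil K\Lambda_1\rceil$ that maximizes $\hat\Gamma_B$.

Let $\mathcal F_j$ consist of polynomials $\psi(z)$ of degree at most $j$ with coefficients in the complex span of $\varphi_1,\dots,\varphi_{\lceil K\rceil}$. Put

$$(F\psi)_k=\nu^{-1/2}\sum_tz_k^t\,\psi(z_k)(U_t),\qquad |\psi|_B^2=N^{-1}\sum_{k\in B}\|\psi(z_k)\|^2 .$$

Let $\Pi$ be the orthogonal projection onto $z^{-q}F\mathcal F_{3q}$. Minimize

$$|\Pi R|_B^2+(K/N)|R|_B^2,\qquad R=a\tilde Y+s-F\phi, \tag{3.2}$$

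over $a,s\in\mathcal P_q$ and $\phi\in\mathcal F_q$ with $|\phi|_B=1$. Among the real and imaginary parts of the functions $\phi(z_k)$, $k\in B$, choose one of greatest norm. Normalized to norm one, it is the preliminary estimate $\check m$.

*Step 3 (second segment).* Divide $[0,\pi]$ into $\lceil\Lambda_1^3/w\rceil$ equal *cells*. Each cell determines a band, and so has a value $\hat\Gamma$ from Step 1. *Retain* the cell if

$$w^{-\hat r}/\Lambda_1\le\hat\Gamma\le w^{-\hat r}\Lambda_1 .$$

In each cell fit $\tilde Y$ by $\hat H\tilde{\check m}+\hat s$ by least squares, where $\hat H$ and $\hat s$ are complex polynomials in $\omega$ of degree at most $\ln n$. Let $\hat\sigma^2$ be the mean square residual in the cell with the least $\hat\Gamma$.

Let $K_+=\lceil K\Lambda_4\rceil$ and $\Phi=(\varphi_1,\dots,\varphi_{K_+})^\top$. Let $\Sigma$ be the covariance matrix of $\Phi(U_t)$, and let $\hat\Sigma$ be its sample version.

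*Step 4 (third segment).* Use only those $0<k<\nu/2$ for which $\omega_k$ lies in a retained cell. Let $\Pi_0$ be the orthogonal projection that removes, in each cell, polynomials in $\omega$ of degree at most $\ln n$. Let $g$ be the projection of $\check m$ onto the span of the $\varphi_j$ with $j\le K/\Lambda_2$. Treating complex vectors as real ones of twice the length, define

$$Tx=\frac{\sqrt2}{\hat\sigma}\,\Pi_0(\hat H\tilde x),\quad x\in\mathbb R^\nu,\qquad\quad \mathbf y=\frac{\sqrt2}{\hat\sigma}\,\Pi_0(\tilde Y-\hat H\tilde g).$$

Let $\mathbf\Phi$ be the matrix with rows $\Phi(U_t)^\top$, and let $\mathbf\Xi$ be a matrix of the same size with independent $N(0,\hat\Sigma)$ rows. Put $S=\operatorname{diag}(\lambda_1,\dots,\lambda_{K_+})$. Choose a symmetric matrix $\Omega$ maximizing

$$\Psi(\Omega)=E_{\mathbf\Xi}\operatorname{tr}\hat Q,\qquad \hat Q=(\Omega^{-1}+\mathbf\Xi^\top T^\top T\mathbf\Xi)^{-1},$$

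subject to

$$\operatorname{tr}(S\Omega)\le L^2,\qquad \Lambda_5^{-1}I\le\iota_0\Omega\le\Lambda_3I . \tag{3.3}$$

Our estimate is

$$\hat m=g+\hat\theta^\top\Phi,\qquad \hat\theta=Q\,\mathbf\Phi^\top T^\top\mathbf y,\qquad Q=(\Omega^{-1}+\mathbf\Phi^\top T^\top T\mathbf\Phi)^{-1}. \tag{3.4}$$

If some step is undefined, we put $\hat m=0$.

The first three steps need only be roughly accurate. The following lemma is proved in Appendix B.

*Lemma 3.1:* The following statements hold w.o.p.

(i) $\hat r=r$, $\hat\sigma=\sigma+o(1)$, and $\|\hat\Sigma-\Sigma\|\le n^{-\varepsilon}$.

(ii) $m-\bar m=\alpha\mu$ for a real $\alpha$ and a function $\mu$ with $\|\mu-\check m\|\le\tau\Lambda_1^C$.

(iii) At most $\Lambda_1^C$ cells are retained. On each of them,

$$|\hat H|\le\Lambda_1^Cw^{-r},\qquad |\hat H-\alpha G|\le\Lambda_1^C(nw)^{-1/2},$$

and the function $s_0/a_0$ of the third segment is within $1/n$ of a polynomial in $\omega$ of degree at most $\ln n$.

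(iv) If $r=0$, all cells are retained. If $r\ge1$, the retained cells cover all frequencies in $[0,\pi]$ whose distance from a pole of order $r$ on the circle is between $w/\ln n$ and $w\ln n$.

## IV. Random Matrices in Dynamic Systems

In this section we replace the random information matrix by a nonrandom one. Let $T$ be any nonrandom matrix with at most $n$ rows and columns. Let $s_i$ be the eigenvalues of $T^\top T$, and put

$$\mathcal I(\rho)=\sum_i\frac{s_i}{1+\rho s_i}.$$

Observe that $\mathcal I(\rho)$ decreases, while $\rho\,\mathcal I(\rho)$ increases.

Let $\mathbf\Phi$ have i.i.d. zero-mean rows with covariance $\Sigma$. For a positive definite $D$, put $Q=(D+\mathbf\Phi^\top T^\top T\mathbf\Phi)^{-1}$. Let $Q^\circ$ be the same matrix for Gaussian rows with covariance $\Sigma$. Define

$$\rho=E\operatorname{tr}(\Sigma Q^\circ),\qquad \iota=\mathcal I(\rho),\qquad \bar Q=(D+\iota\Sigma)^{-1}. \tag{4.1}$$

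*Lemma 4.1:* Let the dimension and the squared norms of the rows of $\mathbf\Phi$ be $\prec K$, and let $\|\Sigma\|\le C$. Let the squared norms of the columns of $T$ be $\prec\iota_0/n$. Let $\max s_i\prec\tau^{-2}$ and $\|D^{-1}\|\prec1/\iota_0$. Then

$$\|EQ-\bar Q\|+\|EQ^\circ-\bar Q\|\le n^{-\varepsilon}/\iota_0 .$$

*Proof:* Divide $D$ and $T^\top T$ by $\iota_0$. Then $\|D^{-1}\|\prec1$, $\sum s_i\prec1$, and $s_i\prec1/K$.

For Gaussian rows we use the leave-one-out argument of Silverstein and Bai [18]. By rotation invariance, we may write $Q^\circ=(D+\sum s_ix_ix_i^\top)^{-1}$ with independent $N(0,\Sigma)$ vectors $x_i$. Let $Q_i$ be this inverse with the $i$th term omitted. The Sherman–Morrison formula gives

$$0\le Q_i-Q^\circ\le s_iQ_ix_ix_i^\top Q_i .$$

Hence $\|EQ_i-EQ^\circ\|\prec1/K$, and the second moment of $\operatorname{tr}\Sigma(Q_i-Q^\circ)$ is $\prec s_i^2K^2$. By the Efron–Stein inequality, the variance of $\operatorname{tr}\Sigma Q^\circ$ is $\prec K$. The conditional variance of $x_i^\top Q_ix_i$ given $Q_i$ is also $\prec K$. Therefore

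$$E(x_i^\top Q_ix_i-\rho)^2\prec K .$$

Now take expectations in

$$I=DQ^\circ+\sum_i\frac{s_ix_ix_i^\top Q_i}{1+s_ix_i^\top Q_ix_i}$$

and replace the denominators by $1+s_i\rho$. For unit vectors $u,v$, we have $E(u^\top x_ix_i^\top Q_iv)^2\prec1$. By the Schwarz inequality, the replacement causes an error of norm $\prec\sum s_i^2\sqrt K\prec K^{-1/2}$. Thus $\|I-(D+\iota\Sigma)EQ^\circ\|\prec K^{-1/2}$. Multiplying by $\bar Q$ proves the claim for $Q^\circ$.

For general rows, $Q$ is the upper left block of the inverse of

$$\mathbf X=\begin{pmatrix}D&\mathbf\Phi^\top T^\top\\ T\mathbf\Phi&-I\end{pmatrix}.$$

The inner product of $(x,-y)$ with $\mathbf X(x,y)$ equals $x^\top Dx+\|y\|^2$, so $\|\mathbf X^{-1}\|\prec1$ for every $\mathbf\Phi$. Consequently $\|\mathbf X^{-1}-(\mathbf X-i\eta I)^{-1}\|\prec\eta$ for $\eta>0$.

The random part of $\mathbf X$ is a sum of independent matrices, one for each row of $\mathbf\Phi$. In the notation of Lemma A3 in Appendix A,

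$$R\prec(K/n)^{1/2},\qquad v^2=\max\Big\{\|\Sigma\|\sum s_i,\ \operatorname{tr}\Sigma\,\max s_i\Big\}\prec1 .$$

Part (b) of that lemma yields $\|EQ-EQ^\circ\|\prec\eta+(K/n)^{1/2}\eta^{-4}$. It remains to take $\eta=(K/n)^{1/10}$. ■

The next lemma explains the definitions of $\Theta$ and $\gamma$.

*Lemma 4.2:* Let $\nu/n\to1$, and fix $x>0$. Then

$$\sum_{k=0}^{\nu-1}\frac1{x\tau^2+\sigma^2|G(z_k)|^{-2}}=(1+o(1))\,\iota_0\Theta x^{-\gamma}.$$

For $r\ge1$, the same holds if the sum is restricted to the frequencies described in Lemma 3.1(iv) and their mirror images.

*Proof:* As a function of $\omega$, the summand is $O(\tau^{-2})$ and has a bounded number of monotone pieces. We may thus replace the sum by $\nu/(2\pi)$ times the integral, with error $O(\tau^{-2})=o(\iota_0)$. For $r=0$, dominated convergence completes the proof.

For $r\ge1$, substitute $\omega=\arg\zeta+wy$ near a pole $\zeta$ of order $r$. By dominated convergence, this pole contributes, with or without the restriction,

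$$(1+o(1))\frac{\iota_0}{2\pi}\int_{-\infty}^\infty\frac{dy}{x+\sigma^2y^{2r}/g_\zeta^2}=(1+o(1))\frac{\iota_0x^{-\gamma}(g_\zeta/\sigma)^{1/r}}{2r\sin(\pi/(2r))}.$$

A pole of order $j<r$ contributes $O(n\tau^{-2+1/j})$, and the rest of the circle contributes $O(n)$. Both are $o(\iota_0)$. ■

## V. Convergence of the Algorithm

We condition on the first two segments and assume that the conclusions of Lemma 3.1 hold. All remainders below are uniform over such outcomes and over $\mathcal M$. We put $D=\Omega^{-1}$.

At most $\Lambda_1^Cnw$ frequencies are used in Step 4. Summing over them, we get

$$\sum|\hat H|^2\le\Lambda_1^C\iota_0,\qquad \sum|\hat H-\alpha G|^2\le\Lambda_1^C. \tag{5.1}$$

Since $T$ annihilates constants, the rows of $\mathbf\Phi$ may be centered. By (2.2) and (2.3), $\delta I\le\Sigma\le I/\delta$ and $\|\Phi(u)\|^2\le CK_+$. Thus Lemma 4.1 applies.

Without $\Pi_0$, the nonzero eigenvalues of $T^\top T$ would be the numbers $|\hat H(\omega_k)|^2/\hat\sigma^2$, each taken twice. The corank of $\Pi_0$ is $\prec1$. By interlacing, it changes $\mathcal I(x\tau^2)$ by $o(\iota_0)$. Since $|\alpha|\ge1-o(1)$, Lemma 4.2 gives

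$$\mathcal I(x\tau^2)\ge(1-o(1))\,\iota_0\Theta x^{-\gamma}\qquad\text{for every fixed }x>0. \tag{5.2}$$

*Lemma 5.1:* For $j=1,2$, we have $\|EQ^j-E\hat Q^j\|\le n^{-\varepsilon}\iota_0^{-j}$.

*Proof:* Let $V=\Sigma^{-1/2}\hat\Sigma^{1/2}=I+O(n^{-\varepsilon})$, and write $Q^\circ=(D+J)^{-1}$. We can realize $\hat Q$ as

$$(D+V^\top JV)^{-1}=V^{-1}(V^{-\top}DV^{-1}+J)^{-1}V^{-\top}.$$

By (3.3), all eigenvalues of $D$ are within a factor $n^{o(1)}$ of $\iota_0$. Hence $\|\hat Q-Q^\circ\|\prec n^{-\varepsilon}/\iota_0$, and Lemma 4.1 gives the case $j=1$.

The same argument applies to $D+\eta I$ for $0\le\eta\le\iota_0$. If $Q_\eta$ denotes the corresponding inverse, then

$$\|Q^2-(Q-Q_\eta)/\eta\|\le\eta\|D^{-1}\|^3,$$

and likewise for $\hat Q$. The choice $\eta=\iota_0n^{-\varepsilon/2}$ gives the case $j=2$ with a smaller $\varepsilon$. ■

*Lemma 5.2:* We have $\|E\hat Q\|\le C/\iota_0$ and $\Psi(\Omega)\le(C^*+o(1))\tau^2$.

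*Proof:* With the notation (4.1), Lemmas 4.1 and 5.1 give

$$\Psi(\Omega)=\operatorname{tr}\bar Q+o(\tau^2),\qquad \rho=\operatorname{tr}(\Sigma\bar Q)+o(\tau^2).$$

Put $x=\rho/\tau^2$. By (3.3), $\operatorname{tr}\Omega\prec\tau^2$, so $x\prec1$. From (5.2),

$$\iota\ge\frac{\mathcal I(\tau^2)}{1+x}\ge\frac{\iota_0}{C(1+x)}\to\infty .$$

Lemma C1 in Appendix C now yields $x\le C(1+x)^{2p/(2p+1)}$. Hence $x\le C$ and $\iota\ge\iota_0/C$, which proves the first assertion.

For the second, it suffices to show that every sequence of sample sizes, characteristics and outcomes has a subsequence along which it holds. If $\iota/\iota_0\to\infty$, Lemma C1 gives $\Psi(\Omega)=o(\tau^2)$. Otherwise we may assume that $\iota/\iota_0\to y\in(0,\infty)$, and that the functions $e_n$ of Lemma C1, divided by $\tau^2$, converge weakly to some $e$. Then

$$\Psi(\Omega)/\tau^2\to\int e,\qquad x\to\int ef,\qquad y^{2p}\int e^{2p+1}f^{2p}\le PL^2 .$$

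If $e\ne0$, then (5.2) and the monotonicity of $\mathcal I$ give $y\ge\Theta(\int ef)^{-\gamma}$. Thus $e$ is admissible in (2.4), and $\int e\le C^*$. ■

*Theorem 5.1:* Let the system, input and noise be fixed and satisfy the assumptions of Section II. Then estimate (3.4), which uses only $p$, $L$ and the observations, satisfies

$$\limsup_{n\to\infty}\ n^\kappa\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m,m)\le C^* .$$

*Proof:* The event on which Lemma 3.1 fails contributes $o(\tau^2)$. Outside it, $\|\mu\|=1+o(1)$, so it suffices to bound $E\|\hat m-\mu\|^2$.

Let $h=\mu-g$, and let $\mu_j$ be the coefficients of $\mu$. We have $\|h\|\le\tau\Lambda_2^C$ and

$$\|h^{(p)}\|^2\le C(K/\Lambda_2)^{2p}\|\mu-\check m\|^2+(\lambda_1+L^2)\|\mu\|^2-\lambda_1\sum_{j\le K/\Lambda_2}\mu_j^2=L^2+o(1).$$

Write $h=\theta^\top\Phi+h_1$, with $h_1$ orthogonal to the components of $\Phi$. Then

$$\|\theta\|\le\tau\Lambda_2^C,\qquad \theta^\top S\theta\le L^2+o(1),\qquad \|h_1\|\le C\tau\Lambda_4^{-p}. \tag{5.3}$$

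By (3.1), $\mathbf y=T\mathbf\Phi\theta+\mathbf z+\mathbf v$. The vector $\mathbf z=\sqrt2\,\Pi_0\tilde Z/\hat\sigma$ is independent of the inputs, has zero mean, and has covariance at most $(1+o(1))I$. The remainder is

$$\mathbf v=\frac{\sqrt2}{\hat\sigma}\,\Pi_0\left[(\alpha G-\hat H)\tilde\mu+\hat H\tilde h_1+s_0/a_0\right].$$

By (5.1), (5.3) and Lemma 3.1(iii), $E\|\mathbf v\|^2\le\Lambda_1^C(1+K\Lambda_4^{-2p})$. Also $\|Q\mathbf\Phi^\top T^\top\|^2\le\|Q\|\le\Lambda_3/\iota_0$. The part of $\hat\theta$ due to $\mathbf v$ therefore has mean square $o(\tau^2)$.

The rest of $\hat\theta-\theta$ equals $-QD\theta+Q\mathbf\Phi^\top T^\top\mathbf z$. Its mean square is at most

$$(1+o(1))\left[\theta^\top D(EQ^2)D\theta+E\operatorname{tr}(Q-QDQ)\right].$$

Put $M=D(E\hat Q^2)D$. By Lemma 5.1, the bracket equals

$$\Psi(\Omega)+\theta^\top M\theta-\operatorname{tr}(M\Omega)+o(\tau^2). \tag{5.4}$$

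The matrix $M$ is the gradient of $\Psi$ at $\Omega$. Hence $\Omega$ maximizes $\operatorname{tr}(M\,\cdot)$ over the set (3.3). Since

$$\operatorname{tr}S/(\iota_0\Lambda_5)\le C\Lambda_4^{2p+1}/\Lambda_5\to0, \tag{5.5}$$

the trace constraint is strictly feasible. It therefore has a multiplier $\eta\ge0$ such that $\eta\operatorname{tr}(S\Omega)=\eta L^2$ and $\Omega$ maximizes $\operatorname{tr}((M-\eta S)\,\cdot)$ under the two-sided bound alone.

Split $M-\eta S=M_+-M_-$ into its positive and negative parts. Then $\Omega$ acts as $\Lambda_3/\iota_0$ on the range of $M_+$, and as $1/(\iota_0\Lambda_5)$ on the range of $M_-$. For a unit vector $u$ in the range of $M_+$, the inequality $\hat Q^2\le(\Lambda_3/\iota_0)\hat Q$ and Lemma 5.2 give

$$u^\top M_+u\le u^\top Mu=(\iota_0/\Lambda_3)^2\,u^\top(E\hat Q^2)u\le C/\Lambda_3 .$$

By (5.3), it follows that

$$\theta^\top M\theta\le\eta(L^2+o(1))+o(\tau^2).$$

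On the other hand, $M\ge0$ implies $\operatorname{tr}M_-\le\eta\operatorname{tr}S$. By (5.5),

$$\operatorname{tr}(M\Omega)\ge\eta L^2-\operatorname{tr}(M_-\Omega)\ge\eta(L^2-o(1)).$$

Since $\operatorname{tr}(M\Omega)=E\operatorname{tr}(\hat QD\hat Q)\le\Psi(\Omega)$, we also get $\eta=O(\tau^2)$. Thus (5.4) is at most $\Psi(\Omega)+o(\tau^2)$, and Lemma 5.2 completes the proof. ■

## VI. Optimality of the Constant

We now show that no algorithm has a smaller constant, even one that knows everything except $m$.

*Theorem 6.1:* Let the assumptions of Section II hold, and let the noise be Gaussian. Then

$$\lim_{n\to\infty}\ n^\kappa\inf_{\hat m}\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m,m)=C^* .$$

The infimum is over all estimates, including those that use the linear subsystem, $f$ and $\sigma$.

*Proof:* By Theorem 5.1, only the lower bound is needed. Scaling down and truncating an admissible function in (2.4), we find a bounded $e$ that satisfies the constraint strictly and has $\int e$ as close to $C^*$ as we wish. Put $x=\int ef$, and choose $y$ such that

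$$y>\Theta x^{-\gamma},\qquad y^{2p}\int e^{2p+1}f^{2p}<PL^2 . \tag{6.1}$$

*The prior.* Divide $[-1,1]$ into a fixed number of equal intervals $\Delta$. Let $e_\Delta$ and $f_\Delta$ be the averages of $e$ and $f$ over $\Delta$. Let $\varphi_{\Delta j}$ be the eigenfunctions with vanishing ends on $\Delta$, extended by zero. Put

$$J_\Delta=\frac{p+1}{p}\,Ky\,e_\Delta f_\Delta|\Delta| .$$

Let $h=\sum\theta_{\Delta j}\varphi_{\Delta j}$, where $J_\Delta/\ln n\le j<J_\Delta$. The coefficients are independent zero-mean Gaussian variables with Pinsker's variances

$$\frac{(J_\Delta/j)^p-1}{y\iota_0f_\Delta}.$$

In this proof, $\Phi$ is the vector of these $\varphi_{\Delta j}$, $\Sigma$ is the covariance of $\Phi(U_t)$, and $\Omega=D^{-1}$ is the covariance of $\theta$. We have $\|\Omega\|\lessapprox1/\iota_0$. By (2.3), $\|\Phi(u)\|^2\le CK$, where $C$ does not depend on the partition.

Summation over $j$ gives

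$$E\|h^{(p)}\|^2\to\frac{y^{2p}}{P}\sum_\Delta|\Delta|\,e_\Delta^{2p+1}f_\Delta^{2p}.$$

For a fine partition, this limit is less than $L^2$ by (6.1). The variable $\|h^{(p)}\|^2$ is a sum of independent $\chi^2_1$ variables with weights $O(1/K)$. Hence w.o.p. it is within $o(1)$ of its mean. Similarly, $\|h\|\lessapprox\tau$ w.o.p. We take

$$m=(1+1/\ln n)\varphi_1+h .$$

Since $\int\varphi_1^{(p)}h^{(p)}=\lambda_1\int\varphi_1h$, we have w.o.p. that $m\in\mathcal M$ and $\|m-\bar m\|=1+o(1)$.

*The posterior.* Reveal all inputs, including past ones. The noiseless output is then affine in $\theta$, so the posterior is Gaussian with some covariance $Q_1\le\Omega$. Fitting $\alpha$ and $\beta$ removes at most two directions, and these are determined by the data. Therefore the posterior mean of $\min_{\alpha,\beta}\|\alpha\hat m+\beta-m\|^2$ is at least $\operatorname{tr}Q_1-2\|\Omega\|$. The exceptional event of the prior is negligible because $E\|m\|^4\le C$. For every estimate, it follows that

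$$\sup_{m\in\mathcal M}\operatorname{MISE}(\hat m,m)\ge(1-o(1))E\operatorname{tr}Q_1-o(\tau^2).$$

Treat the whole record as one segment. Let $T$ be the real circulant matrix with multipliers $G(z_k)/\sigma$, except that the multiplier is zero if $k=0$ or $|G(z_k)|>\Lambda_1/\tau$. There are at most $K\Lambda_1^{-\varepsilon}$ such exceptions. By (3.1), the information matrix of the observations differs from $\mathbf\Phi^\top T^\top T\mathbf\Phi$ by a matrix of rank $O(K\Lambda_1^{-\varepsilon})$. The same rank bound holds for $Q_1-Q$, whose norm is at most $\|\Omega\|$. Hence $\operatorname{tr}Q_1=\operatorname{tr}Q+o(\tau^2)$.

By Lemma 4.2, $\sum s_i\le C\Lambda_1^2\,\mathcal I(\tau^2)\prec\iota_0$. The columns of $T$ have equal norms and $T$ annihilates constants, so Lemma 4.1 applies. We obtain

$$E\operatorname{tr}Q_1=\operatorname{tr}(D+\iota\Sigma)^{-1}+o(\tau^2). \tag{6.2}$$

*Evaluation.* Put $\varrho(t)=\operatorname{tr}\Sigma(D+t\Sigma)^{-1}$, and let $\eta>0$. We claim that, for a fine partition and large $n$,

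$$\left|\tau^{-2}\operatorname{tr}(D+y\iota_0\Sigma)^{-1}-\int e\right|\le\eta,\qquad \left|\tau^{-2}\varrho(y\iota_0)-x\right|\le\eta . \tag{6.3}$$

To verify this, first replace $\Sigma$ by $\int\Phi\Phi^\top f$. This change has rank one and affects both traces by $O(\|\Omega\|)=o(\tau^2)$. Next replace $f$ by the step function $f_\Delta$. The matrix changes by at most $CK\int|f-f_\Delta|$ in trace norm, and both inverses have norm at most $1/(\delta y\iota_0)$. The traces thus change by at most $C\tau^2\int|f-f_\Delta|$.

The resulting inverse is diagonal, with entries $[1-(j/J_\Delta)^p]/(y\iota_0f_\Delta)$. Their sum over $j$ is $(1+o(1))\tau^2e_\Delta|\Delta|$. This proves (6.3).

Finally, we show that $\iota<y\iota_0$ for large $n$ if $\eta$ is small. The function $\varrho(t)$ decreases and $t\varrho(t)$ increases. By Lemma 4.1, $\rho=\varrho(\iota)+O(n^{-\varepsilon}\tau^2)$. Also $\iota\le\sum s_i\prec\iota_0$. If $\iota\ge y\iota_0$, then $\rho\le(x+2\eta)\tau^2$, and Lemma 4.2 gives

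$$Ky(x-\eta)\le\iota\varrho(\iota)=\rho\,\mathcal I(\rho)+o(K)\le K\Theta(x+2\eta)^{1-\gamma}+o(K).$$

For small $\eta$, this contradicts (6.1). Hence the right side of (6.2) is at least $(\int e-\eta-o(1))\tau^2$, and the theorem follows. ■

The constant has a closed form in two important cases.

*Corollary 6.1:* If $r=0$, then

$$C^*=(PL^2)^{1/(2p+1)}\left(\frac1\Theta\int_{-1}^1\frac{du}{f(u)}\right)^{2p/(2p+1)}. \tag{6.4}$$

For any $r$ and the uniform input density,

$$C^*=2\,(PL^2/2)^{\kappa/(2p)}(2/\Theta)^{\kappa}. \tag{6.5}$$

Every other density satisfying (2.2) gives a constant strictly larger than (6.5).

*Proof:* Formula (6.4) is the equality case of Hölder's inequality, with $e$ proportional to $1/f$. For uniform $f$, a constant $e$ is optimal by Jensen's inequality, which gives (6.5). For any $f$, the largest admissible multiple of $1/f$ gives the value (6.5) multiplied by $(\frac14\int1/f)^{1-\kappa/(2p)}$. This factor exceeds one unless $f$ is uniform. ■

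For stable dynamics with $d\ne0$, the algorithms of [7] estimate $dm+\text{const}$. The mean square error of any such estimate on $[-1,1]$ is at least $d^2$ times its MISE. Thus our lower bound applies to them too.

## VII. Example

Consider the system simulated in [7],

$$X_{t+1}=aX_t+m(U_t),\qquad Y_t=0.5X_t+m(U_t)+Z_t,$$

with Gaussian noise. For $|a|<1$, the regression of $Y_t$ on $U_t$ is observed in noise of variance

$$\sigma^2+\frac{\operatorname{var}m(U_t)}{4(1-a^2)}.$$

The noise variance that enters the optimal constant (6.4) is instead

$$\frac1\Theta=\sigma^2\left[1+\frac1{4(1-a^2)}\right]^{-1}.$$

As $a\to1$, the first tends to infinity and the second to zero. Slow dynamics, which increased the error in the simulations of [7], therefore reduce the asymptotic minimax error. The discontinuous density used there enters (6.4) only through $\int1/f=9/2$.

For $a=1$, we have $r=1$, $\Theta=1/(4\sigma)$ and $\kappa=2p/(p+1)$. With $p=1$ and a uniform input, (6.5) shows that the minimax error is asymptotic to $4\sqrt6\,L\sigma/(\pi n)$.

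## VIII. Final Remarks

Under our assumptions, not knowing the dynamics, the input density and the noise variance costs nothing asymptotically, even in the constant. The density affects the constant only through the integrals in (2.4), so its smoothness plays no role.

The results are uniform in the characteristic, but they concern a fixed linear subsystem and a fixed density. The sequences $\Lambda_j$ were chosen to simplify the proofs and are not meant for moderate samples. For non-Gaussian noise we have proved only the upper bound. We have not treated adaptation to $p$ and $L$, unbounded densities, or exponentially unstable subsystems.

## Appendix A. Polynomials and Concentration

In Appendices A and B, $\nu$ is the length of a short segment, bands have $N\ge\Lambda_1$, and the subscript $B$ of norms and inner products is omitted.

*Lemma A1:* Let $a$ be a scalar polynomial and $\psi$ a polynomial with values in a Hilbert space, both of degree at most $3q$. Then

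$$\max_B|a(z_k)|\,\max_B\|\psi(z_k)\|\le|a\psi|\ln n .$$

*Proof:* Let $j=3q+1$, and let $B'\subset B$ have at least $\beta N\ge j$ elements. Put $l=\lfloor|B'|/j\rfloor$. Taking every $l$th element, we obtain $l$ disjoint sets of $j$ nodes in $B'$. In each set, the points $z_k$ are at least $4l/\nu$ apart, while the band has diameter at most $2\pi N/\nu$. Applying Lagrange's formula to each set and averaging, we get

$$\max_B\|\psi(z_k)\|\le2j(\pi j/\beta)^{j-1}\frac1{|B'|}\sum_{B'}\|\psi(z_k)\| . \tag{A.1}$$

Let $C_1$ be the constant in (A.1) for $\beta=1$. Applied to $a$, the inequality shows that $|a(z_k)|\ge\max_B|a|/(2C_1)$ on a set $B'$ of at least $N/(2C_1)$ elements. Applying (A.1) to $\psi$ and this set gives the assertion with a factor $\exp O(q^3)\le\ln n$. ■

*Lemma A2:* Let $(\xi_t,\eta_t)$ be i.i.d. real pairs with zero mean, and let $\eta_t$ have sub-Gaussian norm at most $C$. Suppose either that $\xi_t/s$ also has sub-Gaussian norm at most $C$, or that

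$$|\eta_t|\le C,\qquad E\xi_t^2\le s^2,\qquad |\xi_t|\le s\sqrt\nu .$$

Then, for nonrandom $h$ with $|h_k|\le1$, w.o.p.

$$\max_B|\tilde\xi_k|\lessapprox s,\qquad |\langle\tilde\eta,h\rangle|\lessapprox N^{-1/2},\qquad |\langle h\tilde\xi,\tilde\eta\rangle-\langle h,1\rangle E\xi_1\eta_1|\lessapprox sN^{-1/2}.$$

*Proof:* The first two bounds follow from the Bernstein and Hoeffding inequalities. For the third, write $\langle h\tilde\xi,\tilde\eta\rangle=\sum_{t,u}c_{tu}\xi_t\eta_u$, where

$$c_{tu}=(N\nu)^{-1}\sum_kh_kz_k^{t-u}.$$

We have $c_{tt}=\langle h,1\rangle/\nu$ and $\sum_u|c_{tu}|^2\le1/(N\nu)$. By Bernstein's inequality, the centered diagonal sum is $\lessapprox s\nu^{-1/2}$ w.o.p.

De la Peña and Montgomery-Smith [3] proved that, for independent $V_t$ and an independent copy $V'_t$,

$$\Pr\Big\{\Big|\sum_{t\ne u}f_{tu}(V_t,V_u)\Big|>x\Big\}\le C\Pr\Big\{C\Big|\sum_{t\ne u}f_{tu}(V_t,V_u')\Big|>x\Big\}$$

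with a universal $C$. In the off-diagonal sum we may therefore replace $\eta$ by an independent copy $\eta'$. Then w.o.p. $|\sum_{u\ne t}c_{tu}\eta_u'|\lessapprox(N\nu)^{-1/2}$ for all $t$. Bernstein's inequality for the sum over $t$, given $\eta'$, completes the proof. ■

The next lemma quotes the spectrum and resolvent universality theorems of Brailovskaya and van Handel [2, Sec. 2.2].

*Lemma A3:* Let $\mathbf X=\mathbf X_0+\sum_t\mathbf X_t$ be Hermitian of size $l\ge2$. Let $\mathbf X_0$ be nonrandom, and let the $\mathbf X_t$ be independent, Hermitian, of zero mean, and bounded in norm by $R$. Let $\mathbf X^\circ$ be the Hermitian Gaussian matrix whose entries have the same means and covariances. Put

$$v^2=\|E(\mathbf X-\mathbf X_0)^2\|,\qquad v_*^2=\sup_{\|x\|=\|y\|=1}E|x^*(\mathbf X-\mathbf X_0)y|^2 .$$

Then the following hold with a universal $C$.

(a) For $t\ge0$, with probability at least $1-le^{-t}$, the Hausdorff distance between the spectra of $\mathbf X$ and $\mathbf X^\circ$ is at most $C(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt)$.

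(b) For $\operatorname{Im}z>0$,

$$\|E(zI-\mathbf X)^{-1}-E(zI-\mathbf X^\circ)^{-1}\|\le C\,\frac{Rv^2+R^3\ln l}{(\operatorname{Im}z)^4}.$$

## Appendix B. Preliminary Estimates

There are fewer than $n^2$ bands, so bounds that hold w.o.p. uniformly for each band hold for all bands at once. For large $n$, the polynomials $a_0,b_0,s_0$ belong to $\mathcal P_q$.

*Lemma B1:* Put $\Gamma_B=1+|b_0|/|a_0|$. Then w.o.p. $\Gamma_B\lessapprox\hat\Gamma_B\lessapprox\Gamma_B$.

*Proof:* For the upper bound, take $a=a_0/|a_0|$ and $s=-s_0/|a_0|$, and use (3.1) and Lemma A2.

For the lower bound, let $p_j$ be an orthonormal basis of $\mathcal P_{2q}$ on the band. By Lemma A1, $\max_B|p_j|\le\ln n$. By Lemma A2, the Gram matrix of the vectors $p_j\tilde m$, $p_j\tilde Z$ and $p_j$ is w.o.p. within $o(1)$ in norm of a diagonal matrix with entries $\operatorname{var}m(U_t)$, $\sigma^2$ and $1$. These entries are bounded away from zero. Since

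$$a_0(a\tilde Y+s)=ab_0\tilde m+aa_0\tilde Z+(as_0+a_0s),$$

we get $|ab_0|+|aa_0|\le C\max_B|a_0|\,|a\tilde Y+s|$. Lemma A1 completes the proof. ■

*Lemma B2:* Let $N\ge K\Lambda_1$. Then w.o.p., for all $\psi\in\mathcal F_{2q}$ and all $l\in\mathcal P_{2q}\tilde Z+\mathcal P_{2q}$,

$$|\psi|\le C|F\psi|,\qquad |\langle F\psi,l\rangle|\lessapprox(K/N)^{1/2}|\psi|\,|l| .$$

*Proof:* Equip $\mathcal F_{2q}$ with the squared norm $N^{-1}\sum_k\operatorname{var}\psi(z_k)(U_1)$, which is equivalent to $|\psi|^2$ by (2.2). After centering, $F$ is a sum of $\nu$ independent zero-mean operators, each of norm at most $C(K/\nu)^{1/2}$. The coordinates of $F\psi$ are uncorrelated. Hence $EF^*F=I$ and, by Lemma A1, $E|\langle F\psi,y\rangle|^2\lessapprox1/N$ for unit $\psi$ and $y$. In particular, $\|EFF^*\|\lessapprox K/N$.

In the Gaussian version of $F$, the coordinates of $F\psi$ are independent and circular. For unit $\psi$, the variable $|F\psi|^2$ is then a convex combination of independent standard exponential variables with weights $\lessapprox1/N$. Bernstein's inequality and a net of $\exp O(qK)$ points show that w.o.p. all squared singular values lie in $[3/4,5/4]$.

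Now consider the Hermitian matrix

$$\begin{pmatrix}I&F\\F^*&0\end{pmatrix}.$$

Its eigenvalues are $1$ and $(1\pm\sqrt{1+4s^2})/2$, where $s$ runs over the singular values of $F$. In the Gaussian version, all have modulus at least $1/2$ w.o.p. We apply Lemma A3(a) with $t=\ln^2n$, $v\le C$ and $v_*\lessapprox N^{-1/2}$. It shows that, for the actual $F$, all eigenvalues have modulus at least $1/4$ w.o.p. Hence $s^2\ge5/16$, which proves the first inequality.

For the second, condition on the noise. It suffices to consider the $O(q)$ vectors $l$ of an orthonormal basis. Write $\psi=\sum p_j\psi_j$, so that $|\psi|^2=\sum\|\psi_j\|^2$. Then

$$\langle F\psi,l\rangle=\sum_j\sum_tc_{jt}\psi_j(U_t),\qquad c_{jt}=N^{-1}\nu^{-1/2}\sum_k\bar l_kp_j(z_k)z_k^t .$$

Here $\sum_tc_{jt}=0$ and $\sum_t|c_{jt}|^2\lessapprox1/N$. The vector $\sum_tc_{jt}(\varphi_i(U_t))_{1\le i\le\lceil K\rceil}$ has zero mean and independent summands of norm at most $C\sqrt K|c_{jt}|$. By the bounded differences inequality, its norm is $\lessapprox(K/N)^{1/2}$ w.o.p. ■

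*Lemma B3:* W.o.p. $\hat r=r$, and the sine of the angle between $\check m$ and $m-\bar m$ is at most $\tau\Lambda_1^C$.

*Proof:* Suppose that a band covers an arc of length $x_0$. Let $x_\zeta$ be its distance from a pole $\zeta$ on the circle, and let $r_\zeta$ be the order of that pole. Since $b_0(\zeta)\ne0$, we have, up to constant factors,

$$\Gamma_B\asymp1+\sum_\zeta(x_\zeta+x_0)^{-r_\zeta}. \tag{B.1}$$

By Lemma B1, the maximum in Step 1 equals $\nu^{r/2}$ up to powers of $\ln n$. Thus $\hat r=r$. By (B.1) and Lemma B1 when $r\ge1$, and directly when $r=0$, the band chosen in Step 2 satisfies

$$(K/N)|a_0|^2/|b_0|^2\le\tau^2\Lambda_1^C. \tag{B.2}$$

Let $m_1$ be the projection of $m$ onto $\varphi_1,\dots,\varphi_{\lceil K\rceil}$, and let $m_2=m-\bar m-m_1$. Then $\|m_1\|\ge1/2$, $\|m_2\|\le C\tau$, and $\sup|m_2|\le C\sqrt K\tau$. By Lemma A2, $\max_B|\tilde m_2|\lessapprox\tau$.

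Let $\Delta^2$ be the minimum of (3.2). To bound it, take $(a,s,\phi)$ proportional to $(a_0,-s_0,b_0m_1)$. Then

$$R=\frac{b_0\tilde m_2+a_0\tilde Z}{|b_0|\,\|m_1\|}.$$

The projection $\Pi$ has rank $O(qK)$ and depends only on the inputs. Hoeffding's inequality in each of its directions gives $|\Pi(a_0\tilde Z)|^2\lessapprox(K/N)|a_0|^2$ w.o.p. Together with (B.2), this yields $\Delta\le\tau\Lambda_1^C$.

Now let $(a,s,\phi)$ be the minimizer. Rescale (3.1) so that $\max_B|a_0|=1$, and put $\psi=ab_0m_1-a_0\phi$. Then

$$a_0R=F\psi+ab_0\tilde m_2+l,\qquad l\in\mathcal P_{2q}\tilde Z+\mathcal P_{2q}.$$

On the circle, $\overline{a_0(z)}=a_0(1/z)$. Hence $\bar a_0F\psi$ lies in the range of $\Pi$, and $|\langle a_0R,F\psi\rangle|\le|\Pi R|\,|F\psi|$. Taking the inner product with $F\psi$ and using Lemma B2, we obtain

$$|F\psi|\lessapprox|\Pi R|+|ab_0\tilde m_2|+(K/N)^{1/2}|l| .$$

Moreover,

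$$|l|\le|R|+|F\psi|+|ab_0\tilde m_2|,\qquad |ab_0\tilde m_2|\lessapprox\tau|ab_0|\le2\tau(|\psi|+1).$$

Since $K/N\le1/\Lambda_1$, the terms containing $\psi$ can be absorbed on the left. Thus $|\psi|\lessapprox\Delta+\tau$.

Let $\phi^\perp(z)$ be the component of $\phi(z)$ orthogonal to $m_1$. The same component of $\psi$ is $-a_0\phi^\perp$. By Lemma A1,

$$\max_B\|\phi^\perp(z_k)\|\lessapprox\Delta+\tau .$$

The function chosen in Step 2 has norm at least $1/\sqrt2$ before normalization, and $m_1$ is real. Since $\|m_2\|\le C\tau$, the lemma follows. ■

*Proof of Lemma 3.1:* The bound on $\hat\Sigma$ follows from the matrix Bernstein inequality, since $\|\Phi(u)\|^2\le CK_+$. Define

$$\alpha=\frac{\operatorname{cov}(m(U),\check m(U))}{\operatorname{var}\check m(U)},\qquad \mu=\frac{m-\bar m}{\alpha},\qquad \xi=\mu-\check m,$$

where $U$ is a fresh input. Lemma B3 and (2.2) give (ii). By (2.3), $\sup|\xi|\le\sqrt K\tau\Lambda_1^C$ and $\sup|\check m|\le C$. The choice of $\alpha$ makes $\xi(U)$ and $\check m(U)$ uncorrelated.

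For $r=0$, Lemma B1 shows that every cell is retained. For $r\ge1$, poles of order less than $r$ contribute $\prec w^{1-r}$ to (B.1), which is too little for retention. Hence every retained cell lies at a distance between $w\Lambda_1^{-2}$ and $w\Lambda_1^2$ from a pole of order $r$. Statement (iv) also follows from (B.1) and Lemma B1. In both cases, at most $\Lambda_1^C$ cells are retained, and $|G|\le\Lambda_1^Cw^{-r}$ on them. On the cell with the least $\hat\Gamma$, we have $|G|\lessapprox1$.

Consider any of these cells. Its length is at most $\pi w\Lambda_1^{-3}$. As functions of complex $\omega$, both $G$ and $s_0/a_0$ are analytic and bounded by $n^C$ in a disc of radius $w\Lambda_1^{-2}/2$ about its center. Their Taylor polynomials of degree $\lfloor\ln n\rfloor$ therefore approximate them on the cell with an error smaller than every power of $1/n$. This applies to every segment and proves the last assertion of (iii).

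Now condition on the first segment. In the second,

$$\tilde Y=\alpha G\tilde{\check m}+s_0/a_0+v,\qquad v=\alpha G\tilde\xi+\tilde Z .$$

Let $u_1\tilde{\check m}+u_2$ be the least squares fit of $v$. Up to the negligible Taylor errors, $\hat H-\alpha G=u_1$.

By Markov's inequality for derivatives, a polynomial $u$ in $\omega$ of degree at most $\ln n$ keeps half of its maximal modulus on a fraction at least $1/(4\ln^2n)$ of the cell. Hence $\sup|u|\lessapprox|u|$. As in Lemma B1, the Gram matrix of the regressors is therefore bounded and bounded away from zero w.o.p. In particular, $|u_2|\le C|v|$.

Since $\tau w^{-r}\le1$, Lemma A2, applied to an orthonormal basis of these polynomials, gives $|v|\le\Lambda_1^C$ and

$$|\langle v,u_1\tilde{\check m}\rangle|\le\Lambda_1^CN^{-1/2}|u_1|,\qquad |\langle u_2,u_1\tilde{\check m}\rangle|\lessapprox N^{-1/2}|u_1|\,|u_2| .$$

The normal equation $|u_1\tilde{\check m}|^2=\langle v-u_2,u_1\tilde{\check m}\rangle$ now yields $\sup|u_1|\le\Lambda_1^CN^{-1/2}$. Since $N\ge nw\Lambda_1^{-4}$, statement (iii) follows.

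On the cell with the least $\hat\Gamma$, Lemma A2 shows that $|G\tilde\xi|=o(1)$, that $|\tilde Z|^2=\sigma^2+o(1)$, and that the fit of $\tilde Z$ has norm $o(1)$. Thus $\hat\sigma=\sigma+o(1)$. ■

## Appendix C. A Local Form of Pinsker's Bound

Here $\Phi$, $\Sigma$ and $S$ are as in Section III, and $\bar Q=(\Omega^{-1}+\iota\Sigma)^{-1}$.

*Lemma C1:* Let $\operatorname{tr}(S\Omega)\le L^2$, $\operatorname{tr}\Omega\to0$ and $\iota\to\infty$. Then there are functions $e_n\ge0$ such that

$$\operatorname{tr}\bar Q=\int e_n+O(1/\iota),\qquad \operatorname{tr}(\Sigma\bar Q)=\int e_nf+O(1/\iota).$$

The functions $\iota^{2p/(2p+1)}e_n$ have $L^2$ norm at most $C$, and each of their weak limit points $e$ satisfies

$$\int e^{2p+1}f^{2p}\le PL^2 .$$

*Proof:* Put

$$e_n(u)=\Phi(u)^\top\Big(\Omega^{-1}+\iota\int\Phi\Phi^\top f\Big)^{-1}\Phi(u).$$

The trace identities hold because $\int\Phi\Phi^\top f-\Sigma$ has rank at most one and both inverses have norm at most $1/(\delta\iota)$.

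Let $h=\theta^\top\Phi$ with $\theta\sim N(0,\Omega)$. Suppose that we observe $h(u)du+(\iota f(u))^{-1/2}dW(u)$, where $W$ is a Wiener process. Then $e_n(u)$ is the posterior variance of $h(u)$. It does not exceed the mean square error of any estimate of $h(u)$.

Let $\ell=E(h^{(p)})^2$, so that $\int\ell\le L^2$, and let $\ell^*$ be its uncentered Hardy–Littlewood maximal function. Project the observation onto polynomials of degree less than $p$ on an interval of length $t\le1$ containing $u$. This gives

$$e_n(u)\le C\left[t^{2p}\ell^*(u)+1/(\iota t)\right].$$

With $t=[\iota(1+\ell^*(u))]^{-1/(2p+1)}$, we obtain

$$\iota^{2p/(2p+1)}e_n\le C(1+\ell^*)^{1/(2p+1)} .$$

Since $2/(2p+1)<1$, the weak type inequality for $\ell^*$ proves the $L^2$ bound.

Let $e$ be a weak limit point. Divide $[-1,1]$ into equal intervals $\Delta$. Along a further subsequence, $\int_\Delta\ell\to L_\Delta^2$, where $\sum L_\Delta^2\le L^2$. Let $\chi$ be smooth, supported inside $\Delta$, with $0\le\chi\le1$. Since $E\|h\|^2\to0$, interpolation gives $E\|h^{(j)}\|^2\to0$ for $j<p$. Hence

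$$E\|(\chi h)^{(p)}\|^2\le L_\Delta^2+o(1).$$

Estimate $\chi h$ by multiplying the observation by $\chi$ and applying the filter $(1-|t\omega|^p)_+$ on the real line. By Plancherel's identity,

$$\int\chi^2e_n\le t^{2p}(L_\Delta^2+o(1))+\frac{2p^2}{\pi(p+1)(2p+1)}\,\frac1{\iota t}\int_\Delta\frac1f .$$

Take $t=t_0\iota^{-1/(2p+1)}$ and pass to the limit. Then let $\chi$ increase to one on $\Delta$, and minimize over $t_0$. We obtain

$$\Big(\int_\Delta e\Big)^{2p+1}\Big(\int_\Delta\frac1f\Big)^{-2p}\le PL_\Delta^2 .$$

Sum over $\Delta$ and refine the partition. The Lebesgue differentiation theorem and Fatou's lemma complete the proof. ■
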